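# The Exact Range of Optimality of the Threshold Quantizer for Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical one-bit quantizers for a location parameter in $[-1,1]$ under the maximum Cramér-Rao bound (CRB) criterion. Kar, Chen and Varshney proved that, in Gaussian noise with $\sigma\ge1$, the threshold quantizer is optimal among antisymmetric quantizers. We prove that it is minimax among *all* probabilistic quantizers *if and only if* $\sigma\ge\sigma_c\approx0.6875$. At $\sigma_c$ the optimum jumps to a non-monotone quantizer with three thresholds. For general noise, we weaken the hypothesis of their theorem, remove antisymmetry for a class of log-concave densities, and give a converse. We also show that every minimax quantizer for Gaussian noise is deterministic with finitely many thresholds, and we solve the Laplacian problem at every SNR.

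**Index Terms:** Minimax CRB, threshold quantizer, one-bit quantization, distributed estimation.

## I. Introduction

Suppose that $N$ sensors observe
$$X_n=\theta+W_n,\qquad 1\le n\le N,\tag{1}$$
where $\theta\in[-1,1]$ is unknown and the $W_n$ are i.i.d. with known density $f$ and distribution function $F$. Throughout, $f$ is even, absolutely continuous, and strictly decreasing on $[0,\infty)$. A fusion center estimates $\theta$ from one bit per sensor, received without error.

### A. Identical one-bit quantizers

All sensors use the same measurable rule $\gamma:\mathbb R\to[0,1]$. On observing $x$, a sensor sends $Y=1$ with probability $\gamma(x)$ and $Y=0$ otherwise. The bits are therefore Bernoulli with parameter $g(\theta)=\int\gamma(x)f(x-\theta)\,dx$. The *Threshold Quantizer* is $\gamma(x)=\mathbf 1\{x\ge0\}$.

### B. Performance metric

The CRB for one bit is
$$\mathrm{CRB}(\theta,\gamma)=\frac{g(\theta)(1-g(\theta))}{g'(\theta)^2}.\tag{2}$$
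As in [1], [2], we set
$$\phi(\gamma,f)=\sup_{|\theta|<1}\mathrm{CRB}(\theta,\gamma),\qquad \phi(f)=\inf_\gamma\phi(\gamma,f).\tag{3}$$
A quantizer is *minimax* if it attains this infimum, which is over all rules. Uniqueness is understood up to null sets and interchange of the two symbols.

### C. Previous work

Chen and Varshney [2] solved the noiseless problem, where a sine-shaped rule attains the value $4/\pi^2$. Papadopoulos, Wornell and Oppenheim [3] showed that dithering improves the Threshold Quantizer at high SNR; for Gaussian noise this happens below $\sigma\approx0.63$. Venkitasubramaniam, Tong and Swami [4] studied score-function quantizers under a maximin efficiency criterion.

The closest result is Theorem 1 of Kar, Chen and Varshney [1]. It states that if
$$f'(w-z)+f'(w+z)\le0\quad\text{for } w,z\in[0,1],\tag{4}$$
then the Threshold Quantizer dominates every admissible antisymmetric quantizer. For Gaussian noise, (4) means $\sigma\ge1$. Their numerical search over antisymmetric rules suggested that optimality persists to about $\sigma=0.7$. They left open the value of $\phi(f)$ in the presence of noise.

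Vempaty et al. [5] later treated a Bayesian version by deconvolution. Cabral Farias, Moisan and Brossier [6] showed that off-center thresholds can be preferable in flat-topped noise. More recent work on one-bit mean estimation [7]–[10] allows sensor-dependent rules, feedback or public randomness, and so does not determine (3).

In this paper we find the exact Gaussian range without assuming antisymmetry. That assumption cannot be removed by averaging a rule with its reflection, because Fisher information is convex in $\gamma$. Instead, we compare an arbitrary rule with a translated three-threshold rule having the same output probabilities at $\theta=\pm1$.

## II. Main Results

We describe a non-constant quantizer by
$$s=2\gamma-1,\qquad m=2g-1,\qquad u=\arcsin m.\tag{5}$$
This is the classical arcsine transformation, which also underlies the rule of [2]. Since $f'$ is integrable, $u$ is continuously differentiable, and $\mathrm{CRB}=(u')^{-2}$.

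**Definition 1.** The *level* of $s$ is $v(s)=\min_{|\theta|\le1}u'(\theta)$.

If $\phi(\gamma,f)$ is finite, then $u'$ has constant sign. After interchanging the symbols if necessary, $v(s)>0$ and $\phi(\gamma,f)=v(s)^{-2}$. Minimax quantizers are thus those of greatest level.

**Definition 2** (from [1]). A quantizer is *admissible* if $m$ increases on $(-1,1)$, and *antisymmetric* if $s$ is odd. It *dominates* another if its CRB is no larger at every $\theta\in(-1,1)$.

**Definition 3.** For $t\ge0$, the *Three-Threshold Quantizer* is $s_t(x)=\operatorname{sgn}\big(x(x^2-t^2)\big)$. Its associated functions are $g_t,m_t,u_t$.

Thus $s_0$ is the Threshold Quantizer. We write
$$h=u_0'=\frac{f}{\sqrt{F(1-F)}}.\tag{6}$$

**Definition 4.** The density $f$ is *regular* if it is log-concave and $h$ is strictly decreasing on $[0,\infty)$.

This is a strict form of Assumption A1 in [7]. The Gaussian, logistic and Laplacian densities are regular.

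**Lemma 1** *(Restricting the range).* Let $f$ be regular and $z\ge0$. If a quantizer satisfies $u'(\theta)\ge h(z)$ at a point $\theta$, then $|u(\theta)|\le u_0(z)$.

The proof, in Appendix A, is the Neyman-Pearson argument behind score-function quantizers [4].

Let $\xi(z,x)=f(x-z)-f(x+z)$ be the kernel used in [1]. It is positive for $x,z>0$. Define
$$\lambda(z)=\operatorname*{ess\,sup}_{x>0}\frac{f'(x-z)+f'(x+z)}{\xi(z,x)}.\tag{7}$$
Condition (4) says that $\lambda\le0$ on $(0,1]$. Our first theorem allows $\lambda$ to be positive.

**Theorem 1** *(Threshold Quantizer in general noise).* Put $c=h(1)$.

- (a) If $\lambda(z)\le h(z)\tan(u_0(z)/2)$ for $0<z<1$, then $s_0$ dominates every admissible antisymmetric quantizer.
- (b) If $f$ is regular and $\lambda(1)<c\tan c$, then $s_0$ is the unique minimax quantizer.
- (c) If $f$ is regular and $\lambda(1)>c\tan u_0(1)$, then $s_0$ is not minimax.

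The proof is in Appendix B. Part (a) contains Theorem 1 of [1]. Part (b) covers all quantizers and constrains $\lambda$ at only one point.

*Example 1.1: Logistic density.* For scale $1/a$, we have $\lambda(1)=a(2\tanh(a/2)-\coth a)$ and $c=a/(2\cosh(a/2))$. Condition (4) fails for $a\ge1.32$. Part (b) still applies at $a=1.6$, where $\lambda(1)\approx0.389$ and $c\tan c\approx0.408$.

*Example 1.2: Flat-topped density.* Regularity cannot be dropped from (b), owing to the effect observed in [6]. Let $f(w)\propto\exp(-|w/L|^\beta)$ with $L>3$. For large $\beta$, $f$ is concave on $[-2,2]$, so (4) holds. As $\beta\to\infty$, the CRB of $s_0$ at $\theta=0$ tends to $L^2$. A threshold at $L-2$ has $g\to(\theta+2)/(2L)$ and $g'\to1/(2L)$ uniformly on $[-1,1]$, so its limiting maximum CRB is at most $6L$.

For Gaussian noise, the transition lies strictly between the ranges covered by (b) and (c). The following lemma is the main step in locating it.

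**Lemma 2** *(Reduction to three thresholds).* Let the noise be Gaussian with $1.3\le1/\sigma\le1.5$. If $v(s)\ge\max_{0\le t\le0.7\sigma}v(s_t)$, then $s=s_t$ for some $t\in[0,0.7\sigma]$.

Let $\Phi$ be the standard normal distribution function, and put $G=\Phi(a-t)+\Phi(a+t)-\Phi(a)$. The equations
$$4\Phi'(t)-2\Phi'(0)=\frac{\Phi'(a)}{\sqrt{\Phi(a)\Phi(-a)}}=\frac{\partial G/\partial a}{\sqrt{G(1-G)}}\tag{8}$$
have exactly one solution $(a_c,t_c)$ with $1.45<a<1.46$ and $t>0$ (Appendix C). Set $\sigma_c=1/a_c$. Numerically, $\sigma_c\approx0.6875$ and $t_c\approx0.603$.

**Theorem 2** *(Exact range in Gaussian noise).* Let the noise be Gaussian with variance $\sigma^2$.

- (a) If $\sigma>\sigma_c$, the Threshold Quantizer is the unique minimax quantizer.
- (b) If $\sigma=\sigma_c$, there are exactly two minimax quantizers, $s_0$ and $s_{t_c\sigma_c}$.
- (c) If $\sigma<\sigma_c$, the Threshold Quantizer is not minimax, even among antisymmetric quantizers.
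- (d) If $\sigma\ge2/3$, every minimax quantizer is some $s_t$ with $t\le0.7\sigma$, and
$$\phi(f)=\min_{0\le t\le0.7\sigma}\max\{\mathrm{CRB}(0,s_t),\mathrm{CRB}(1,s_t)\}.\tag{9}$$

Lemma 2 and Theorem 2 are proved in Appendices C–E. The only numerical inputs are values of $\Phi$ and of elementary functions at stated points. Theorem 2 extends the SNR range of [1] by about 3.25 dB, and no further extension is possible.

We close this section with two results that hold at every SNR.

**Proposition 1** *(Finitely many thresholds).* For Gaussian noise of any positive variance, a minimax quantizer exists. Every minimax quantizer is deterministic and has finitely many thresholds.

**Proposition 2** *(Laplacian noise).* Let $f(w)=e^{-|w|/b}/(2b)$, and let $c>0$ solve
$$c+2\arctan(bc)=\pi/2.\tag{10}$$
Then $\phi(f)=c^{-2}$, and the unique minimax quantizer is
$$s(x)=\begin{cases}(1+b^2c^2)\sin cx,&|x|\le1,\\ \operatorname{sgn}x,&|x|>1.\end{cases}\tag{11}$$

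The proofs are in Appendices F and G.

## III. Illustrative Examples

*Below the critical variance.* At $\sigma=2/3$, Gaussian dithering does not yet help, and $s_0$ has maximum CRB $1.652$. The quantizer $s_{0.4}$ achieves $1.593$. At $\sigma=1/2$, the values are $1.907$ for $s_0$, about $1.64$ with the best Gaussian dither, and $1.139$ for $s_{0.34}$.

*Laplacian noise.* The numerical curves in [1] show no range in which the Threshold Quantizer is optimal. Proposition 2 proves that there is none. Since $\sigma^2=2b^2$, it also gives $\phi(f)=\frac4{\pi^2}(1+\sqrt2\sigma)^2+O(\sigma^3)$ as $\sigma\to0$.

## IV. Conclusion

Among all identical one-bit quantizers, the Threshold Quantizer is minimax in Gaussian noise exactly when $\sigma\ge\sigma_c$, and it is never minimax in Laplacian noise. We obtained $\phi(f)$ for Gaussian noise with $\sigma\ge2/3$ and for all Laplacian noise. For Gaussian noise with $\sigma<2/3$, we have not determined the number or positions of the optimal thresholds. For general regular densities, a gap remains between parts (b) and (c) of Theorem 1.

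## Appendix A: Proof of Lemma 1

Choose $r$ with $F(r)=g(\theta)$. The score $\ell=-f'/f$ has a nondecreasing version, so
$$g'(\theta)-f(r)=\int\big[\gamma(\theta+w)-\mathbf 1\{w>-r\}\big]\big[\ell(w)-\ell(-r)\big]f(w)\,dw\le0.$$
Hence $h(z)\le u'(\theta)\le h(|r|)$. This gives $|r|\le z$, and $|u(\theta)|=u_0(|r|)\le u_0(z)$. ∎

## Appendix B: Proof of Theorem 1

Let $\bar s$ and $\bar m$ be the odd parts of $s$ and $m$. For $z>0$, we have $m_0(z)-\bar m(z)=\int_0^\infty(1-\bar s)\xi\,dx\ge0$. Consequently
$$(m_0'+\ell m_0)(z)-(\bar m'+\ell\bar m)(z)=\int_0^\infty(1-\bar s)(\partial_z\xi+\ell\xi)\,dx.\tag{12}$$
This is nonnegative for any constant $\ell\ge\lambda(z)$. If $\ell>\lambda(z)$, it vanishes only for $s=s_0$.

(a) Fix $z\in(0,1)$ and take $\ell=h(z)\tan(u_0(z)/2)$. At $z$ we have $0\le m\le m_0$, and (12) gives $0\le m'\le m_0'+\ell(m_0-m)$. The last expression is the chord of the concave function $m\mapsto h(z)\sqrt{1-m^2}$ over $[0,m_0]$. Hence $0\le u'(z)\le h(z)$. Symmetry and continuity cover the remaining points.

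(b) Write $U=u_0(1)=\int_0^1h$, so that $0<c<U<\pi/2$. Note that $v(s_0)=c$, and suppose $v(s)\ge c$. The numbers $u(1)$ and $-u(-1)$ have sum at least $2c$, and by Lemma 1 each is at most $U$. Each therefore lies within $U-c$ of $c$. With $\ell=c\tan c$,
$$m'(\pm1)\pm\ell m(\pm1)\ge\frac{c\cos(\pm u(\pm1)-c)}{\cos c}\ge\frac{c\cos(U-c)}{\cos c}=m_0'(1)+\ell m_0(1).$$
Averaging the two inequalities shows that (12) is nonpositive at $z=1$. Thus $s=s_0$.

(c) There is a set $A\subset(0,\infty)$ of positive measure on which $\partial_z\xi+c\tan U\,\xi<0$ at $z=1$. Consider the antisymmetric rule $(1-\epsilon\mathbf 1_A(|x|))\operatorname{sgn}x$. At $\epsilon=0$,
$$\partial_\epsilon u'(1)=-\frac1{\cos U}\int_A(\partial_z\xi+c\tan U\,\xi)\,dx>0.$$
By joint continuity, this derivative stays positive for $\theta$ near $\pm1$ and small $\epsilon$. On the rest of $[-1,1]$, $h-c$ is bounded away from zero. The level therefore exceeds $c$ for small $\epsilon>0$. ∎

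## Appendix C: Three-Threshold Quantizers in Gaussian Noise

In Appendices C–F we divide the observations by $\sigma$. Then $f$ is standard normal and $|\theta|\le a=1/\sigma$. The level becomes $v_a(s)=\min_{|\theta|\le a}u'(\theta)$. We always take $0\le t\le0.7$.

We have $g_t(\theta)=F(\theta-t)+F(\theta+t)-F(\theta)$. With $B_t=2e^{-t^2/2}$, define
$$M_t=\frac{m_t'}{2f}=B_t\cosh t\theta-1,\qquad R_t=\frac{\cos u_t}{2f},\qquad \kappa_t=(\log R_t)'=\theta-\frac{m_tm_t'}{1-m_t^2}.\tag{13}$$
Thus $u_t'=M_t/R_t$. Table I lists the values we use.

**Table I.** Rounded values for standard normal noise.

| $\theta$ | $t$ | $g_t$ | $g_t'$ | Derived values |
|---|---|---|---|---|
| 1.3 | 0 | .90320 | .17137 | $h=.5796$, $\kappa=.5097$ |
| 1.3 | .5 | .84901 | .19727 | $M=1.1512$, $\kappa=.7629$ |
| 1.3 | .6 | .82612 | .20650 | $M=1.2050$, $\kappa=.8312$ |
| 1.4 | 0 | .91924 | .14973 | $h=.5495$, $\kappa=.5544$ |
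| 1.4 | .58 | .85080 | .19149 | $M=1.2789$, $\kappa=.8708$ |
| 1.4 | .65 | .83395 | .20020 | $M=1.3371$, $\kappa=.9172$ |
| 1.4 | .7 | .82093 | .20651 | $u'=.5386$ |
| 1.45 | 0 | .92647 | .13943 | $h=.5342$ |
| 1.45 | .6010 | .8555 | .1875 | $u'=.5332$ |
| 1.45 | .7 | .83112 | .20126 | |
| 1.46 | 0 | .92785 | .13742 | $h=.5311$ |
| 1.46 | .6049 | .8564 | .1867 | $u'=.5324$ |
| 1.47 | 0 | .92922 | .13542 | $h=.52803$ |
| 1.5 | .6 | .86488 | .18055 | $u'=.52816$ |
| 1.5 | .7 | .84105 | .19565 | $\tan u=.9328$ |
| 1.6 | 0 | .94520 | .11092 | $\kappa=.6466$ |

### 1) Monotonicity and convexity

Since $B_t(\cosh t\theta-t|\sinh t\theta|)\ge B_t\sqrt{1-t^2}>1$, we have $|M_t'|<M_t$. Hence $m_t$ increases strictly from $-1$ to $1$, and $m_t'$ decreases on $[1,\infty)$. For $a\ge1$ and $\tau\ge0$, we also get $m_t'(a+\tau)/m_t'(a-\tau)\le e^{2\tau-2a\tau}\le1$. Therefore
$$m_t(a+\tau)+m_t(a-\tau)\le2m_t(a).\tag{14}$$

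Differentiation in $t$ gives
$$\partial_tm_t=-4f(\theta)e^{-t^2/2}\sinh t\theta,\qquad \partial_tm_t'=-(\theta-t\coth t\theta)\,\partial_tm_t.\tag{15}$$
For $\theta\ge1.3$, we have $t\coth t\theta\le0.7\coth0.91<1$. In this range $\tanh t\theta\ge t$, and $M_t(\theta)$ increases strictly in $t$ from $M_0=1$. It is also nondecreasing in $\theta$.

Next we show that
$$(\log R_t)''\ge1/4\quad\text{on }\mathbb R.\tag{16}$$
The function $R_t^2$ is the product of $g_t/f$ and $(1-g_t)/f$, which are Laplace transforms in $\theta$. Hence
$$2(\log R_t)''=\operatorname{Var}_\theta(X|Y=0)+\operatorname{Var}_\theta(X|Y=1)=\mathbb EV,$$
where $V=(X-\mathbb E[X|Y])^2/p_Y$, $p_1=g_t$ and $p_0=1-g_t$. The event $V\le r^2$ confines $X$ to a set of length at most $2r(\sqrt{p_0}+\sqrt{p_1})\le2\sqrt2r$. Its probability is therefore at most $P(|X-\theta|\le\sqrt2r)$. So $\mathbb EV\ge1/2$, proving (16).

In particular, $\kappa_t$ increases in $\theta$. Also $h=1/R_0$ decreases strictly on $[0,\infty)$, so $f$ is regular. Since $(ah(a))'=h(a)(1-a\kappa_0(a))$, Table I shows that $ah(a)$ increases on $[0,1.4]$.

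Finally, $\kappa_t(\theta)$ increases in $t$ for $\theta\in\{1.3,1.4\}$. Indeed, by (15), $\partial_t\kappa_t$ has the sign of
$$\frac{1+m_t^2}{m_t(1-m_t^2)}-\frac{\theta-t\coth t\theta}{m_t'}\ \ge\ \frac{3\sqrt3}2-\frac{\theta-1/\theta}{2f(\theta)}>2.59-2.30>0.$$

### 2) The worst parameter is the center or an endpoint

We claim that, for all $a>0$,
$$v_a(s_t)=\min\{u_t'(0),u_t'(a)\}.\tag{17}$$
Call the right side $c$. Put $H=m_t'^2-c^2(1-m_t^2)$ and $K=m_t''+c^2m_t$. Then $H'=2m_t'K$, $K(0)=0$, and
$$K'/(2f)=M_t''-2\theta M_t'+(\theta^2-1+c^2)M_t.$$
For $j\ge2$, the coefficient of $\theta^{2j}$ on the right is
$$\frac{B_tt^{2j-2}}{(2j)!}\big[t^4-(4j+1-c^2)t^2+2j(2j-1)\big]\ge0.$$
The right side is thus convex in $\theta^2$, so $\{\theta>0:K'<0\}$ is an interval.

At infinity, $H\to0$ and $K\to c^2$, so $H$ is eventually negative. Also $H(0),H(a)\ge0$. If $H$ were negative somewhere in $(0,a)$, then $K$ would take the signs $-,+,-$ in that order. Since $K(0)=0$, so would $K'$. This contradiction proves (17).

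### 3) Comparison with $s_0$ as $a$ varies

Let $\Delta(t,a)=u_t'(a)-h(a)$, with $t>0$ and $1.3\le a\le1.6$. Since $m_0'^2=h^2(1-m_0^2)$, the sign of $\Delta$ is that of $p\rho/h^2-1$, where
$$p=\frac{m_t'-m_0'}{m_0-m_t}>0,\qquad\rho=\frac{m_t'+m_0'}{m_t+m_0}.$$
We show that $p\rho/h^2$ increases strictly in $a$.

By (15), $m_0-m_t=4fD$ with $D(a)=\int_0^te^{-x^2/2}\sinh ax\,dx$. Thus $p=a-D'/D$. From $D'\ge D/a$ and $D''\le t^2D$, we get $p<1$ and $p'/p\ge p'\ge1-t^2+a^{-2}$.

The function $m_t'+m_0'=2B_tf(\theta)\cosh t\theta$ decreases on $[0,\infty)$, so $\rho\le1/a$. Hence $\rho'/\rho=t\tanh ta-a-\rho\ge t^2-a-1/a$. Altogether,
$$\big(\log(p\rho/h^2)\big)'\ge1+a^{-2}-a^{-1}-a+2\kappa_0(1.3)\ge1-0.25-1.6+1.018>0.$$
So $\Delta(t,a)\ge0$ implies $\Delta(t,a')>0$ for $a<a'\le1.6$.

### 4) Comparison with $s_0$ as $t$ varies

Fix $a=1.4$ or $a\in[1.45,1.46]$. The quantity $m_t'(a)-h(a)\sqrt{1-m_t(a)^2}$ has the sign of $\Delta$ and vanishes at $t=0$. We show that it is strictly convex as a function of $\mu=m_t(a)$. By (15), its second derivative is
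$$\frac{h(a)}{(1-\mu^2)^{3/2}}-\frac{(z\coth z)'}{4f(a)e^{-t^2/2}\sinh z},\qquad z=at\le1.05.$$
For such $z$, the power series give
$$(z\coth z)'\le\tfrac23z\big(1-\tfrac2{15}z^2+\tfrac2{105}z^4\big)\le\tfrac23ze^{-z^2/9},\qquad \sinh z\ge z\big(1+\tfrac{z^2}6\big)\ge ze^{0.15z^2}.$$
Because $(1/9+0.15)a^2>1/2$, the subtracted term is at most $1/(6f(a))$. It remains to check that $6f(a)h(a)>(1-m_{0.7}(a)^2)^{3/2}$. At $a=1.4$, the left side exceeds $0.49$ and the right side is below $0.46$. On $[1.45,1.46]$, the corresponding bounds are $0.437$ and $0.421$.

### 5) The critical point

Since $\Delta(0.7,1.4)<0$, parts 3 and 4 give
$$\Delta(t,a)<0\quad\text{for }0<t\le0.7,\ 1.3\le a\le1.4.\tag{18}$$

Let $t(a)>0$ be the unique solution of $u_t'(0)=4f(t)-2f(0)=h(a)$. Equations (8) say that $t=t(a)$ and $\Delta(t(a),a)=0$. We have $t(1.45)\approx0.6010$ and $t(1.46)\approx0.6049$. By Table I, $\Delta(t(a),a)$ changes sign between these values of $a$. Let $a_c$ be any root between them, and put $t_c=t(a_c)$. Part 4 gives $\Delta(t,a_c)<0$ for $0<t<t_c$.

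Suppose $1.3\le a\le a_c$, $t>0$ and $v_a(s_t)\ge h(a)$. Then $u_t'(0)\ge h(a_c)$, so $t\le t_c$. Also $\Delta(t,a)\ge0$. Part 3 now forces $(a,t)=(a_c,t_c)$. Together with (17), this shows that for $1.3\le a\le a_c$ and $t>0$,
$$v_a(s_t)\ge h(a)\iff(a,t)=(a_c,t_c),\tag{19}$$
with equality of levels in that case. In particular there is no smaller root in $(1.45,1.46)$. As $a_c$ was an arbitrary root, it is unique.

## Appendix D: Proof of Lemma 2

Let $1.3\le a\le1.5$ and $c=\max_{t\le0.7}v_a(s_t)$, and suppose $v_a(s)\ge c$.

By (18), $c=h(a)$ when $a\le1.4$. Since levels do not increase with $a$, we have $c\le h(1.4)<0.55$ when $a\ge1.4$. In both cases, (17), Table I and $u_{0.6}'(0)>0.535$ give $c\ge v_{1.5}(s_{0.6})>h(1.47)>0.528$. Lemma 1 then yields
$$|u|\le u_0(1.47)<1.033\quad\text{on }[-a,a].\tag{20}$$

### 1) Matching the endpoint probabilities

Put $P=m(a)$ and $Q=-m(-a)$. The reflection $s(x)\mapsto-s(-x)$ preserves the level and fixes each $s_t$, so we may assume $P\le Q$. By Lemma 1, $Q\le m_0(a)$.

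From $u(a)-u(-a)\ge2ca$, (20) and concavity of the sine,
$$P+Q\ge\sin1.033+\sin(2ca-1.033)>2m_{0.7}(a).\tag{21}$$
We check the last inequality on two ranges.

- For $a\le1.4$, we have $ca\ge1.3h(1.3)>0.753$. The middle term exceeds $1.31$, whereas $2m_{0.7}(1.4)<1.284$.
- For $a\ge1.4$, replace $c$ by $0.528$. The middle term then exceeds $1.289$ at $a=1.4$ and has derivative above $0.89$ on $[1.4,1.5]$. The right side has derivative at most $2m_{0.7}'(1.4)<0.83$.

The continuous function $t\mapsto m_t^{-1}(P)+m_t^{-1}(Q)$ is at most $2a$ at $t=0$. By (14) and (21), it exceeds $2a$ at $t=0.7$. Hence there are $t\in[0,0.7]$ and $\tau\ge0$ with
$$P=m_t(a-\tau),\qquad Q=m_t(a+\tau).$$

Put $y=x-\tau$ and define the signed measure
$$d\omega=\tfrac12\,[s(x)-s_t(y)]\,e^{-x^2/2}\,dx.$$
Its density has absolute value at most $1$, and $s_t(y)\,d\omega\le0$. Moreover,
$$m(\theta)-m_t(\theta-\tau)=2f(\theta)\int e^{\theta x}d\omega.\tag{22}$$
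The left side vanishes at $\pm a$. With $C(y)=\cosh ay$ and $S(y)=\sinh(ay)/(ay)$, this gives
$$\int C\,d\omega=\int yS\,d\omega=0.\tag{23}$$
Define
$$J=\int|y|\,|C(y)-C(t)|\,|d\omega|=-\int y\,[C(y)-C(t)]\,d\omega.$$
It suffices to prove $J=\tau=0$, since then $s=s_t$ almost everywhere.

### 2) The constraints at the endpoints

As a function of $C$, $S$ is increasing with slope $(z\coth z-1)/z^2\le1/3$, where $z=ay$. Let $A=C(t)/S(t)\le1.05\coth1.05<1.35$. By (23),
$$-\int yC\,d\omega=-\int y\big[C-C(t)-A(S-S(t))\big]d\omega\ge(1-A/3)J\ge0.55J.\tag{24}$$

Set $E_t=M_t-cR_t$, so that $m_t'-c\cos u_t=2fE_t$. Differentiate (22) at $\pm a$ and use $m'\ge c\sqrt{1-m^2}$ there. Since $f(a\mp\tau)=f(a)e^{\pm a\tau-\tau^2/2}$, we obtain
$$-\int ye^{\pm ay}d\omega\le e^{-\tau^2/2}E_t(a\mp\tau).$$
Average these inequalities and use (24). Both sides are then nonnegative, so the exponential factor may be dropped:
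$$0.55J\le\tfrac12[E_t(a+\tau)+E_t(a-\tau)].\tag{25}$$

Write $M,R,E,\kappa$ for the values of $M_t,R_t,E_t,\kappa_t$ at $a$, and put $\nu=(\kappa^2+1/4)^{1/2}$. We have
$$M(\nu^2-t^2)-t^2>0.\tag{26}$$
To see this, split the range of $t$ into $[0,0.5]$, $[0.5,0.6]$ and $[0.6,0.7]$. On each piece, Appendix C.1 bounds $M$ and $\kappa$ below by their values at $\theta=1.3$ and the left endpoint. Bound $t$ by the right endpoint. Table I then gives the lower bounds $0.009$, $0.18$ and $0.05$. In particular, $\nu>t$.

By (13) and (16),
$$\tfrac12[M_t(a+\tau)+M_t(a-\tau)]=M+(M+1)(\cosh t\tau-1),$$
$$\tfrac12[R_t(a+\tau)+R_t(a-\tau)]\ge Re^{\tau^2/8}\cosh\kappa\tau\ge R\cosh\nu\tau.$$
The last step holds because $\log\cosh\sqrt x$ has slope at most $1/2$. Also $cR=M-E$, and $\cosh t\tau-1\le(t/\nu)^2(\cosh\nu\tau-1)$. Substitution in (25) gives
$$0.55J+\Gamma\,\frac{\cosh\nu\tau-1}{\nu^2}\le E,\qquad \Gamma=(M-E)(\nu^2-t^2)-(1+E)t^2.\tag{27}$$
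If $E\le0$, then $\Gamma>0$ by (26), and (27) gives $J=\tau=0$. It remains to rule out $E>0$.

### 3) Bounding a gain at the endpoints

Suppose $E>0$. Then $u_t'(a)>c\ge h(a)$, so $a>1.4$ by (18). Define $T$ by $m_T'(0)=c$. Since $m_{0.58}'(0)>0.55$ and $m_{0.7}'(0)<0.46$, we have $0.58<T<0.7$.

For $r<T$ we have $u_r'(0)>c$, so (17) and the definition of $c$ imply $E_r(a)\le0$. By continuity $E_T(a)\le0$, and therefore $t>T$. Put
$$Z=M_T(0)-M_t(0)=\int_T^t2re^{-r^2/2}dr\in(0,0.125).$$

By (15),
$$\partial_rE_r(a)=2re^{-r^2/2}\big[a(a-c\tan u_r(a))S(r)-C(r)\big].$$
On $[1.4,1.5]$, the function $a-0.528\tan u_{0.7}(a)$ is positive and increasing, because
$$(\tan u_{0.7})'\le m_{0.7}'(1.4)\,\big(1-m_{0.7}(1.5)^2\big)^{-3/2}<1.1.$$
Its value at $1.5$ gives $a(a-c\tan u_r(a))<1.512$ for $r\le0.7$. Now $1.512\,z^{-1}\sinh z-\cosh z$ decreases in $z$ and is below $0.34$ at $z=1.4\cdot0.58=0.812$. Integrating from $T$ to $t$ yields $E\le0.34Z<0.043$.

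We next bound $\Gamma$ as we bounded (26), now using $\theta=1.4$ and the pieces $[0.58,0.65]$ and $[0.65,0.7]$. The lower bounds are $0.28$ and $0.26$. Hence (27) gives
$$0.55J+0.13\tau^2\le0.34Z,\qquad\text{and so}\qquad J<0.079.\tag{28}$$

### 4) The constraint at the center

We now bound $Z$ above. Since $0.812\le at\le1.05$, we have $S(t)>1.113$ and $1.348<C(t)<1.604$. By (23),
$$\int y\,d\omega=-\frac1{S(t)}\int y\,[S-S(t)]\,d\omega\le\frac J{3S(t)}\le0.3J.\tag{29}$$

Let $\delta=\int d\omega$. By (23), $\delta=\int q\,d\omega$ with $q=1-C/C(t)$. The measure $q\,d\omega$ has the sign of $y$, so $|\delta|$ is at most the integral of $|q|\,|d\omega|$ over one of the half-lines $\pm y>0$. On $|y|\le t$, we have $0\le q<0.377$. For $0\le\epsilon\le t$, the inequality $\epsilon\le|y|+(\epsilon-|y|)_+$ therefore gives
$$\epsilon|\delta|\le J/1.348+0.377\,\epsilon^2/2.$$
Take $\epsilon=2\sqrt J$, which is below $0.58$ by (28). Then
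$$|\delta|\le0.75\sqrt J.\tag{30}$$
This also holds when $J=0$, since then $\omega=0$.

Put $k=2f(0)=\sqrt{2/\pi}$. From $\cosh t\theta-1\le t^2(e^{\theta^2/2}-1)$, we get
$$m_t'(\theta)/k\le e^{-\theta^2/2}M_t(0)+(1-e^{-\theta^2/2})B_tt^2.$$
Here $0.5654<M_t(0)<0.691$ and $B_tt^2<0.7671$. Thus
$$m_t'(\tau)/k\le M_t(0)+0.101\tau^2,\qquad 0\le\eta:=m_t(\tau)/k\le0.768\tau.\tag{31}$$

Evaluating (22) and its derivative at $0$ gives
$$m(0)=k(\delta-\eta),\qquad m'(0)=m_t'(\tau)+k\Big(\int y\,d\omega+\tau\delta\Big).$$
By (20) and $u'\ge c$, we have $|u(0)|\le1.033-ca<0.294$. Hence
$$m'(0)\ge c\cos u(0)\ge c\,\big(1-0.511\,m(0)^2\big).$$
Recall that $c=kM_T(0)$, and note that $0.511ck<0.225$. Using (29)–(31) and $|\tau-0.45\eta|\le\tau$, we obtain
$$\begin{aligned}Z&\le0.101\tau^2+0.3J+\tau\delta+0.225(\delta-\eta)^2\\&\le0.101\tau^2+0.3J+\tau|\delta|+0.225(\delta^2+\eta^2)\\&\le0.43J+0.75\tau\sqrt J+0.24\tau^2.\end{aligned}\tag{32}$$
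Substituting this into (28) gives
$$0.4J-0.255\,\tau\sqrt J+0.048\,\tau^2\le0.$$
This quadratic form in $(\sqrt J,\tau)$ is positive definite, since $0.255^2<4\cdot0.4\cdot0.048$. So $J=\tau=0$, and (32) contradicts $Z>0$. The case $E>0$ is therefore impossible. ∎

## Appendix E: Proof of Theorem 2

In standard units, $\xi(z,x)=2f(z)e^{-x^2/2}\sinh zx$, so $\sup_{x>0}(-\partial_z\xi/\xi)=z-1/z$. The quantities $\lambda(1)$, $c$ and $u_0(1)$ of Theorem 1 are therefore $a^2-1$, $ah(a)$ and $u_0(a)$.

*The range $a\le1.3$.* Put $x=ah(a)$. By Theorem 1(b), $s_0$ is uniquely minimax if $a^2-1<x\tan x$. This is clear for $a\le1$. On $[1,1.3]$, we have $x<\pi/4$ and $0<x'\le h(1)<0.663$, so $(x\tan x)'<0.663(1+\pi/2)<2a$. It thus suffices to check $a=1.3$, where $0.69<0.705<0.753\tan0.753$.

*The range $1.3\le a\le a_c$.* Lemma 2 and (19) show that $s_0$ is minimax. They also show that the only other minimax quantizer is $s_{t_c}$, at $a=a_c$. This proves (a) and (b).

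*The range $a_c<a\le1.6$.* We have $u_{t_c}'(0)=h(a_c)>h(a)$, and $\Delta(t_c,a)>0$ by Appendix C.3. Hence $v_a(s_{t_c})>h(a)$ by (17).

*The range $a\ge1.6$.* The condition of Theorem 1(c) reads $a\kappa_0(a)>1$. It holds because $\kappa_0(a)\ge\kappa_0(1.6)>0.646$. The better rule constructed in Appendix B is antisymmetric, which completes (c).

Part (d) follows from the first range, Lemma 2 and (17). ∎

## Appendix F: Proof of Proposition 1

Let $c=\sup_sv_a(s)$, so that $0<c\le\pi/(2a)$. A maximizing sequence has a weak-$*$ convergent subsequence in $L^\infty$, along which $m$ and $m'$ converge pointwise. The limit satisfies $u(a)-u(-a)\ge2ca$, so it is non-constant and $|m|<1$. Hence its level is $c$.

Let $s$ be any quantizer of level $c$. We use analyticity, in the spirit of Smith's argument for amplitude-constrained channels [11]. The function $u$ is bounded and real-analytic on $\mathbb R$, so $u'=c$ at only finitely many points $\theta_j\in[-a,a]$.

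For any rule $\tilde s$, the derivative of $u'(\theta_j)$ along $s+\epsilon(\tilde s-s)$ at $\epsilon=0$ is a positive multiple of $\int(\tilde s-s)K_j$, where
$$K_j(x)=\big(x-\theta_j+c\tan u(\theta_j)\big)f(x-\theta_j).$$
These integrals cannot all be positive, since the level would then increase as in the proof of Theorem 1(c). The vectors of these integrals thus form a convex set that contains $0$ and misses the open positive orthant.

By separation, there are $w_j\ge0$, not all zero, such that $K=\sum_jw_jK_j$ satisfies $\int(\tilde s-s)K\le0$ for all $\tilde s$. Hence $s=\operatorname{sgn}K$ almost everywhere on $\{K\ne0\}$. Finally, $K/f$ is a nonzero exponential polynomial with real exponents, so it has finitely many real zeros. ∎

## Appendix G: Proof of Proposition 2

Since $|f'|=f/b$, every quantizer satisfies $b|m'|\le1-|m|$. Equivalently,
$$b|u'|\le\tan(\pi/4-|u|/2).$$
By (10), $bc=\tan(\pi/4-c/2)$. Thus $v(s)\ge c$ implies $|u(\pm1)|\le c$. Together with $u'\ge c$, this forces $u(\theta)=c\theta$ on $[-1,1]$. In particular, no level exceeds $c$.

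The density $f$ is the Green's function of $1-b^2\,d^2/d\theta^2$, so $s=m-b^2m''$ almost everywhere. A rule of level $c$ therefore agrees with (11) on $[-1,1]$. It also satisfies
$$0=1-m(1)-bm'(1)=2\int_1^\infty(1-s(x))f(x-1)\,dx.$$
Hence $s=1$ on $(1,\infty)$, and likewise $s=-1$ on $(-\infty,-1)$. This proves uniqueness.

Conversely, (10) gives $(1+b^2c^2)\sin c=1-b^2c^2<1$, so (11) is a valid rule. Define an odd function $m$ by $m(\theta)=\sin c\theta$ on $[0,1]$ and $m(\theta)=1-(1-\sin c)e^{-(\theta-1)/b}$ for $\theta>1$. It is continuously differentiable by (10), and $m-b^2m''$ equals (11). Being bounded, $m$ is the convolution of (11) with $f$. The rule (11) therefore has level $c$. ∎
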